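# Memorizing Discrete Diffusion Models Generalize at the Minimax Rate under Parallel Decoding

Claude

*Autonomous unpublished manuscript*

## Abstract

Recent minimax guarantees for discrete diffusion on $[K]^d$ are governed by the effective support size of the data distribution. They compare the trained model with the empirical distribution, and they become vacuous when no training sequence repeats. We show that a model that has memorized its $n$ training sequences exactly can still generalize in this regime, if the sampler ends with one long parallel denoising step.

For every distribution with dual total correlation at most $r$, this sampler has squared Hamming–Wasserstein risk $\mathcal O(r/\log n)$, for fixed $K$, $r\ge1$ and all $d\gtrsim\log^2n$. This rate is minimax optimal. A smoothed masking version attains the minimax Kullback–Leibler (KL) risk with its sharp constant. On separated latent class models, polynomially many samples suffice in total variation (TV), whereas exact reverse sampling can require $e^{\Omega(d)}$.

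We also prove converses. A smoothed dual total correlation determines, for every distribution and up to dimension-free factors, the logarithm of the sample size that a memorizing model needs. Moreover, if any estimator learns a permutation-invariant class from a dimension-free number of samples, then so does the memorizing model.

## 1 Introduction

Discrete diffusion models generate sequences by reversing a process that corrupts tokens independently, with either uniform symbols or masks (Austin et al., 2021; Campbell et al., 2022; Lou et al., 2024). Their samplers update many tokens in parallel. Convergence theory treats the resulting discretization as an error and asks how many steps make it small (Dmitriev et al., 2026a,b; Chen and Wang, 2026).

The statistical theory asks how many samples are needed. Without structure, the answer scales with $K^d$ (Cho and Wu, 2026). Yoon and Chakraborty (2026) replace $K^d$ by the *effective support size*
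$$\mathfrak s_n(P_0)=\sum_x\min\{nP_0(x),1\}$$
and prove the minimax TV rate $\sqrt{\mathfrak s_n(P_0)/n}$. Blunda et al. (2026) obtain related guarantees under sparsity.

Up to constants, $\mathfrak s_n(P_0)$ is the expected number of distinct training sequences. The rate is therefore informative only when most training sequences are duplicates. Long sequences rarely repeat: even for $d$ independent fair bits, $\mathfrak s_n(P_0)=n$ until $n$ reaches $2^d$.

Better training does not help. The unrestricted minimizer of the training loss is the score of the empirical distribution, and an accurate sampler driven by it returns a training sequence. Generalization is thus commonly attributed to the network's failure to reach this minimizer. We ask whether that failure is necessary.

> *Can a discrete diffusion model that has perfectly memorized its training set learn a distribution in which no sample repeats, and if so, which distributions can it learn?*

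**Summary of contributions.** We keep the memorized score and change only the time grid. The sampler follows the reverse process down to a time $t$ and then draws all clean tokens independently in one step. The governing complexity then changes from entropy to dual total correlation (DTC), which measures only the dependence between tokens.

- **Adaptive and minimax guarantees.** We prove a Wasserstein oracle inequality for every $P_0$, with a time $t$ that depends only on $(n,d,K)$ (Theorem 1). For fixed $K$ it is minimax optimal over DTC classes (Theorem 2). Under KL loss, a masking version is optimal including the constant (Theorem 6).
- **Two exponential separations.** With the same memorized score, the long step can reduce the TV sample complexity from $e^{\Omega(d)}$ to a polynomial in $d$ (Theorem 4 and Proposition 5). With this sampler, uniform diffusion can need $e^{\Omega(K)}$ samples where masking diffusion needs polynomially many in $K$ (Theorem 3).
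- **A characterization.** We determine which distributions a memorizing model can learn, for every sampler that ends with a draw from its denoiser (Theorem 7). Among permutation-invariant classes, it avoids the curse of dimensionality whenever any estimator does (Theorem 8).

## 2 Background and Problem Setting

**Notations.** Throughout, $n,K,d\ge2$, and $\lesssim$ hides universal constants. The uniform distribution on $[K]^d$ is $\pi$. We write $x^i$, $x^S$, $x^{<i}$ and $x^{-i}$ for a token and for the corresponding subsequences. Entropy and mutual information are $H$ and $I$, and $\|\xi\|=(\mathbb E\xi^2)^{1/2}$ for a random variable $\xi$.

An *array* $p=(p^1,\dots,p^d)$ is a list of distributions on $[K]$. Its product distribution is $\otimes p$, and $|p-q|:=d^{-1}\sum_i d_{\rm TV}(p^i,q^i)$.

### 2.1 Statistical Setup and Dual Total Correlation

We observe i.i.d. sequences $X^{(1)},\dots,X^{(n)}\sim P_0$, with empirical distribution $\widehat P_0$. Let $\bar d(x,y)$ be the fraction of positions at which $x$ and $y$ differ. Besides TV and KL, we use the Wasserstein losses
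$$W(P,Q)=\inf\|\bar d(X,X')\|,\qquad W_1(P,Q)=\inf\mathbb E\,\bar d(X,X'),$$
where the infima run over couplings of $P$ and $Q$. Both are metrics, $W^2$ and $W_1$ are jointly convex, and $W^2\le W_1\le\min\{W,d_{\rm TV}\}$.

**Dual total correlation.** For $X\sim P$, the dual total correlation (Han, 1978) and the conditional total correlation are
$$\mathrm{DTC}(P)=H(X)-\sum_iH(X^i\mid X^{-i}),\qquad \mathrm{TC}(X\mid Y)=\sum_iH(X^i\mid Y)-H(X\mid Y).$$
We define the DTC class and the *smoothed DTC* by
$$\mathcal D_r=\{P:\mathrm{DTC}(P)\le r\},\qquad \mathfrak r_\varepsilon(P_0)=\min\{\mathrm{DTC}(P):W(P_0,P)\le\varepsilon\}.$$
The class $\mathcal D_r$ contains every distribution of entropy at most $r$. It also contains every model whose tokens are independent given a latent variable $Z$ with $I(X;Z)\le r$, and in particular every mixture of at most $e^r$ product distributions (Lemma A.2).

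**A running example.** For even $K\ge4$, split the vocabulary into two halves. The *two-dialect distribution* picks one half by a fair coin and draws all $d$ tokens independently and uniformly from it. Its DTC is at most $\log2$, while $\mathfrak s_n(P_0)=n$ for all $n\le2^d$.

### 2.2 Discrete Diffusion with a Memorized Score

**Forward process.** At time $t$, each token is kept with probability $\rho=e^{-t}$. Otherwise it is replaced by a uniform symbol or by a mask. Let $\mathbf P_t(x,y)$ be the transition kernel, $P_t=P_0\mathbf P_t$ and $\widehat P_t=\widehat P_0\mathbf P_t$. We parametrize time by a signal level $\lambda\in(0,d]$ and define a vocabulary factor $\kappa$:
$$(\lambda,\kappa)=\begin{cases}(d\rho^2,\ K)&\text{for uniform diffusion},\\ (d\rho,\ \log(2K))&\text{for masking diffusion}.\end{cases}$$

**Memorized denoiser.** The empirical score-entropy loss is minimized by the ratios $\widehat P_t(y')/\widehat P_t(y)$. The corresponding denoiser is the array
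$$\widehat m^i(\cdot\mid y)=\sum_{j=1}^nw_j(y)\,\delta_{X^{(j),i}},\qquad w_j(y)=\frac{\mathbf P_t(X^{(j)},y)}{\sum_l\mathbf P_t(X^{(l)},y)}.\tag{1}$$

**Reverse sampler.** The *leap sampler* runs the memorized reverse process down to time $t$, where its state has law $\widehat P_t$. It then draws the clean tokens independently from (1), which is one Tweedie $\tau$-leap (Lou et al., 2024) from $t$ to $0$. Its output distribution is
$$Q_t=\sum_y\widehat P_t(y)\,{\otimes}\widehat m(y).$$
At $t=0$ this is $\widehat P_0$. We write $t_n$ for the time at which $\lambda=(\log n)/(4\kappa)$. For uniform diffusion, $t_n=\frac12\log(4Kd/\log n)$.

**Effective support size at time $t$.** Let $X\sim P_0$ and $Y\sim\mathbf P_t(X,\cdot)$. Put
$$L(x,y)=\frac{\mathbf P_t(x,y)}{P_t(y)},\qquad \mathfrak s_N(P_0;t)=\mathbb E\min\{N,L(X,Y)\}.$$
Then $\mathfrak s_n(P_0;0)=\mathfrak s_n(P_0)$. Up to constants, $\mathfrak s_n(P_0;t)/n$ is the probability that two given output tokens are copied from the same training example (Lemma A.5).

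## 3 Statistical Guarantees

Unless stated otherwise, the results hold for both forward processes.

### 3.1 Guarantee in Wasserstein Distance

Our main upper bound makes no assumption on $P_0$. Proofs for this subsection are in Appendix B.

**Theorem 1 (Oracle inequality).** *Suppose that $1\le\lambda\le\min\{d,(\log n)/(4\kappa)\}$. Then for every $P_0$,*
$$\bigl(\mathbb E\,W^2(P_0,Q_t)\bigr)^{1/2}\lesssim\inf_{P}\left\{W(P_0,P)+\sqrt{\frac{1+\mathrm{DTC}(P)}{\lambda}}\right\}+\sqrt{\frac{\kappa\lambda}{d}}.$$

**Interpretation of the sampling parameters.** A noisy sequence carries at most $\kappa\lambda$ nats about its source. While this is well below $\log n$, it does not single out a training sequence, and the memorized denoiser is close to the population denoiser. Once $\lambda$ is well above the DTC, the noisy sequence already determines the structure that the tokens share. Between these two levels, independent draws keep the shared structure and generate the rest afresh.

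Exact memorization is not required. For uniform diffusion, a score-entropy error $\mathcal L\le d$ relative to the empirical score changes the final step by $\mathcal O(\sqrt{\mathcal L/\lambda})$ in $W_1$ (Lemma A.6).

**Minimax lower bound.** The time $t_n$ does not depend on $r$, so the optimality below holds for all DTC classes at once.

**Theorem 2 (Minimax rate under Wasserstein loss).** *If $r\ge1$ and $d\ge100\log^2n$, then*
$$\min\Bigl\{1,\frac r{\log n}\Bigr\}\lesssim\inf_{\widetilde P}\sup_{P_0\in\mathcal D_r}\mathbb E\,W^2(P_0,\widetilde P)\le\sup_{P_0\in\mathcal D_r}\mathbb E\,W^2(P_0,Q_{t_n})\lesssim\min\Bigl\{1,\frac{\kappa r}{\log n}\Bigr\}.$$

For masking diffusion, $K^{\mathcal O(r/\varepsilon^2)}$ samples therefore give error $\varepsilon$. For uniform diffusion the bound requires $e^{\mathcal O(Kr/\varepsilon^2)}$ samples. This exponential dependence on $K$ cannot be removed.

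**Theorem 3 (Cost of the vocabulary under uniform noise).** *There is a universal $c>0$ with the following property. Let $K\ge100$ be even, let $n\le e^{cK}$, and let $P_0$ be the two-dialect distribution. Then uniform diffusion satisfies*
$$\liminf_{d\to\infty}\ \inf_{t\ge0}\ \mathbb E\,W(P_0,Q_t)\ge\tfrac15.$$

**Comparison with existing work.** Dmitriev et al. (2026a,b) and Chen and Wang (2026) use DTC to bound the number of sampling steps, given an accurate population score. Here DTC bounds the number of training samples, and the score may be wholly inaccurate at low noise.

For continuous diffusion, Biroli et al. (2024) identify a time at which trajectories collapse onto training points. Farghly et al. (2025) show that coarse discretization acts as a regularizer. Closest to our mechanism, Lyu et al. (2025) append a deterministic step to an empirical-score sampler and obtain Wasserstein rates on low-dimensional manifolds. Our targets may have entropy proportional to $d$, and the independent randomness of the last step supplies it.

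For categorical data, Bechara et al. (2026) explain novelty through locality and equivariance of the network. Experiments with continuous flows find a regime in which more sampling steps cause more memorization (arXiv:2612.31842).

### 3.2 Guarantee in Total Variation

Under TV loss, the effective support size at time $t$ takes the place of $\mathfrak s_n(P_0)$. Proofs are in Appendix C.

**Theorem 4 (TV upper bound).** *For every $P_0$ and $t\ge0$,*
$$\mathbb E\,d_{\rm TV}(P_0,Q_t)\le\sqrt{\tfrac12\mathrm{TC}(X\mid Y)}+4d\sqrt{\frac{K\,\mathfrak s_{n/K}(P_0;t)}{n}}.$$
*Suppose further that $P_0=\sum_{z=1}^M\alpha_z\,{\otimes}p_z$, with $d^{-1}\sum_id_{\rm TV}(p_z^i,p_{z'}^i)^2\ge\Delta^2$ for all $z\ne z'$ and some $\Delta\in(0,1]$. If $\log n\le4\kappa d$, then*
$$\mathbb E\,d_{\rm TV}(P_0,Q_{t_n})\le7dM\,n^{-\Delta^2/(24\kappa)}.$$

For fixed $K$, the two-dialect distribution ($M=2$, $\Delta=1$) is thus learned from $\mathrm{poly}(d/\varepsilon)$ samples. Both phases of the sampler are needed.

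**Proposition 5 (Exact sampling and one-step sampling both fail).** *Let $P_0$ be the two-dialect distribution, let $n\le e^{d/32}$, and consider uniform diffusion. For every training set and every stopping time $\delta\ge0$,*
$$d_{\rm TV}(P_0,\widehat P_\delta)\ge W_1(P_0,\widehat P_\delta)\ge\tfrac1{20}.$$
*The same bound holds with any product distribution in place of $\widehat P_\delta$.*

**Comparison with existing TV bounds.** Yoon and Chakraborty (2026) obtain their guarantees by showing that the sampler approximates $\widehat P_\delta$. By Proposition 5, no such sampler learns this example from subexponentially many observations. Kumar and Deb (2026) go beyond sparsity in a different direction, by exploiting Markov random field structure in score estimation. Theorem 4 uses no knowledge of the mixture in either training or sampling.

### 3.3 Guarantee in KL Divergence

Finite KL risk requires smoothing. For $0\le k<d$, let a masking model memorize
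$$\frac{n\widehat P_0+K^{k+1}\pi}{n+K^{k+1}}.$$
Unmask $k$ uniformly chosen positions one at a time, and then all remaining positions in parallel. Denote the output distribution by $Q^{(k)}$. The next result is proved in Appendix D.

**Theorem 6 (Sharp minimax risk under KL loss).** *For every $P_0$,*
$$\frac1d\,\mathbb E\,D_{\rm KL}(P_0\Vert Q^{(k)})\le\frac{\mathrm{DTC}(P_0)}{k+1}+\frac{K^{k+1}}n.$$
*Let $n\to\infty$ with $1\le r\le\log n$, $\log K=o(\log n)$ and $\log n=o(d\log K)$. Then*
$$\inf_{\widetilde P}\sup_{P_0\in\mathcal D_r}\frac1d\,\mathbb E\,D_{\rm KL}(P_0\Vert\widetilde P)=(1+o(1))\,\frac{r\log K}{\log n},$$
*and $Q^{(k)}$ attains this risk with $k+1=\lfloor\log_K(n/\log^2n)\rfloor$.*

### 3.4 What a Memorizing Model Can Learn

Call $Q$ a *recombination* of the training set if it is a mixture of product distributions whose arrays have the form $(\sum_jw_j\delta_{X^{(j),i}})_{i\le d}$, for probability vectors $w$. Every sampler whose final output is drawn from (1) produces a recombination, whatever grid or corrector steps it used before. Proofs for this subsection are in Appendix E.

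**Theorem 7 (Characterization for each distribution).** *There is a universal $C$ such that the following hold for every $P_0$ and $\varepsilon\in(0,1)$.*

1. *If some recombination $Q$ of $n$ sequences has $W(P_0,Q)\le\varepsilon$, then $\log n\ge\varepsilon^4\,\mathfrak r_{2\varepsilon}(P_0)/(2K)$.*
2. *If $\log n\ge C\varepsilon^{-4}\kappa\log K\,(1+\mathfrak r_\varepsilon(P_0))$, then $\mathbb E\,W^2(P_0,Q_t)\le C\varepsilon^2$ for some deterministic $t$.*

For fixed $K$ and $\varepsilon$, one leap therefore matches every such sampler, up to a constant factor in the error and a polynomial in the sample size. By contrast, $W(P_0,\widehat P_0)\le\varepsilon$ forces $P_0$ to be within $\varepsilon$ of a distribution whose *entropy* is at most $\log n$.

Our last result compares the memorizing model with all estimators. Fix $K$, and let $\mathcal C_d$ be a class of distributions on $[K]^d$ for each $d$. An estimator $\widetilde P$ is *dimension-free* on $(\mathcal C_d)$ if
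$$\lim_{n\to\infty}\ \sup_d\sup_{P_0\in\mathcal C_d}\mathbb E\,W^2(P_0,\widetilde P)=0.$$

**Theorem 8 (Universality).** *Suppose that each $\mathcal C_d$ is closed under permutations of the $d$ positions. The following are equivalent.*

1. *Some estimator is dimension-free on $(\mathcal C_d)$.*
2. *$\sup_d\sup_{P_0\in\mathcal C_d}\mathfrak r_\varepsilon(P_0)<\infty$ for every $\varepsilon>0$.*
3. *The leap sampler is dimension-free on $(\mathcal C_d)$, with $t=0$ if $K^d\le\sqrt n$ and $\lambda=\min\{(\log n)/(4\kappa),\sqrt d\}$ otherwise.*

Only the class must be permutation-invariant; its members need not be. The estimator in (1) may be designed for the class and have unlimited computation. The sampler in (3) is the same for every class.

## 4 Conclusion

The effective support size limits a memorizing model whose reverse process is simulated accurately. One long parallel step removes this limit, and the dependence between tokens becomes the relevant complexity.

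The mechanism has clear boundaries. Its logarithmic rate is unavoidable on $\mathcal D_r$, but need not be optimal on smaller classes. The leap is taken at a much higher noise level than in common schedules. By Theorem 7, data whose smoothed DTC is proportional to $d$ still require exponentially many samples, so the network's inductive bias remains necessary there. Open questions include KL guarantees for the uniform leap and whether Theorem 3 extends to every time grid.

# Appendices

## A Preliminary Results

### A.1 Transport and Entropy Inequalities

The second part of the first lemma uses Marton's (1986) coupling.

**Lemma A.1.** *For arrays $p,q$ and any distribution $\nu$ on $[K]^d$:*

1. *$W_1({\otimes}p,{\otimes}q)\le|p-q|$, $\ d_{\rm TV}({\otimes}p,{\otimes}q)\le d\,|p-q|$, and $W({\otimes}p,{\otimes}q)\le|p-q|+d^{-1/2}$.*
2. *$W(\nu,{\otimes}p)\le\sqrt{D_{\rm KL}(\nu\Vert{\otimes}p)/(2d)}+d^{-1/2}$.*

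*Proof.* For (1), couple the coordinates maximally and independently. Then $\bar d$ has mean $|p-q|$ and variance at most $1/d$.

For (2), generate the coordinates in order, coupling $\nu(\cdot\mid X^{<i})$ maximally with $p^i$. Let $a_i$ be their TV distance. Then $\bar d-d^{-1}\sum_ia_i$ is a sum of martingale differences, with $L^2$ norm at most $d^{-1/2}$. By Pinsker's inequality and the chain rule,
$$\Bigl\|d^{-1}\sum_ia_i\Bigr\|^2\le d^{-1}\sum_i\mathbb Ea_i^2\le\frac{D_{\rm KL}(\nu\Vert{\otimes}p)}{2d}.\qquad\square$$

The next facts underlie Austin's (2020) decomposition of distributions with small DTC. The averaged entropies in part (3) also appear in the analyses of masking schedules by Lavenant and Zanella (2025) and Chen et al. (2025).

**Lemma A.2.** *Let $X\sim P$.*

1. *If the tokens are independent given $Z$, then $\mathrm{DTC}(P)\le I(X;Z)$.*
2. *$I(X^S;X^{S^c})\le\mathrm{DTC}(P)$ for every $S$.*
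3. *If $S$ is a uniform subset of size $k<d$, then $\mathbb E_S\,\mathrm{TC}(X^{S^c}\mid X^S)\le d\cdot\mathrm{DTC}(P)/(k+1)$.*

*Proof.* For (1), $H(X)=I(X;Z)+\sum_iH(X^i\mid Z)$, and $H(X^i\mid Z)=H(X^i\mid Z,X^{-i})\le H(X^i\mid X^{-i})$.

For (2), write $I(X^S;X^{S^c})=H(X)-H(X^S\mid X^{S^c})-H(X^{S^c}\mid X^S)$. The chain rule gives $H(X^S\mid X^{S^c})\ge\sum_{i\in S}H(X^i\mid X^{-i})$, and likewise for $S^c$.

For (3), let $h_j$ be the average of $H(X^i\mid X^T)$ over $|T|=j$ and $i\notin T$. This sequence is nonincreasing, and $\sum_{j=0}^{d-1}h_j=H(X)$. Hence
$$\mathrm{DTC}(P)=\sum_j(h_j-h_{d-1})\ge(k+1)(h_k-h_{d-1}).$$
The expectation in (3) equals $\sum_{j\ge k}(h_k-h_j)\le d(h_k-h_{d-1})$. $\square$

### A.2 Properties of the Forward Process

Write $\theta=\mathbb E\min\{1,KL(X,Y)/n\}=K\mathfrak s_{n/K}(P_0;t)/n$.

**Lemma A.3.**

1. *For distributions $p,q$ on $[K]$, their noised versions satisfy $D_{\rm KL}(p_t\Vert q_t)\ge2(\lambda/d)\,d_{\rm TV}(p,q)^2$.*
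2. *$I(X;Y)\le\kappa\lambda$.*
3. *If $1\le\lambda\le(\log n)/(4\kappa)$, then $\theta\le2e^{-\lambda/3}$.*

*Proof.* Uniform noise multiplies TV by $\rho$, and masking multiplies KL by $\rho$. Part (1) follows from Pinsker's inequality.

Let $\nu=\pi\mathbf P_t$ and $R=\mathbf P_t(X,Y)/\nu(Y)$. Then $I(X;Y)\le\mathbb E\log R$. For uniform noise,
$$\mathbb ER=(1+(K-1)\rho^2)^d\le e^{K\lambda}.$$
For masking, $R=K^B$ with $B\sim\mathrm{Bin}(d,\rho)$. This proves (2).

For (3), note that $L=R\,\nu(Y)/P_t(Y)$ and $\mathbb E[\nu(Y)/P_t(Y)]\le1$. The hypothesis gives $K\le e^{\kappa\lambda}\le n^{1/4}$. For uniform noise, Cauchy–Schwarz yields
$$\theta\le\mathbb E\sqrt{KL/n}\le\sqrt{Ke^{K\lambda}/n}\le n^{-1/4}.$$
For masking, the Chernoff bound yields
$$\theta\le\mathbb P(B>2\lambda)+K^{2\lambda+1}/n\le e^{-\lambda/3}+n^{-1/4}.$$
Finally, $n^{-1/4}\le e^{-\lambda}$. $\square$

### A.3 The Memorized Denoiser

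Let $m^i(\cdot\mid y)=\mathrm{Law}(X^i\mid Y=y)$ be the population denoiser. Let $\overline Q_t=\sum_yP_t(y)\,{\otimes}m(y)$ be the population leap. The next two proofs use the truncation argument familiar from soft covering (Han and Verdú, 1993) and importance sampling (Chatterjee and Diaconis, 2018).

**Lemma A.4.** *For every $P_0$ and $t$, we have $\mathbb E\,W_1(Q_t,\overline Q_t)\le5\sqrt\theta$ and $\mathbb E\,d_{\rm TV}(Q_t,\overline Q_t)\le4d\sqrt\theta$.*

*Proof.* Fix $i$ and $y$ with $P_t(y)>0$. Write $L=L(\cdot,y)$ and $\theta(y)=\mathbb E_{P_0}[L\min\{1,KL/n\}]$, so that $\mathbb E\,\theta(Y)=\theta$. The variables
$$U_a=\frac1n\sum_jL(X^{(j)})\,\mathbf 1\{X^{(j),i}=a\},\qquad a\in[K],$$
have means $m^i(a\mid y)$. Let $D=\sum_a|U_a-m^i(a\mid y)|$. Split each summand according to whether $L>n/K$. Bound the large part by its mean and the small part by its standard deviation. Cauchy–Schwarz over $a$ gives
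$$\mathbb ED\le2\,\mathbb E_{P_0}[L;\,L>n/K]+\sqrt{\tfrac Kn\,\mathbb E_{P_0}[L^2;\,L\le n/K]}\le3\sqrt{\theta(y)}.$$

The sum $U=\sum_aU_a$ equals $\widehat P_t(y)/P_t(y)$, and $|U-1|\le D$. If $U>0$, then $\widehat m^i(a\mid y)=U_a/U$, so $d_{\rm TV}(\widehat m^i,m^i)\le\frac12(|U-1|+D)\le D$. If $U=0$, then $D=1$, and this bound holds for any choice of $\widehat m^i$. Averaging over $Y\sim P_t$, independent of the sample, gives
$$\mathbb E\,d_{\rm TV}(\widehat P_t,P_t)\le\tfrac32\sqrt\theta,\qquad\mathbb E\,|\widehat m(Y)-m(Y)|\le3\sqrt\theta.$$
Compare both $Q_t$ and $\overline Q_t$ with $\sum_yP_t(y)\,{\otimes}\widehat m(y)$ and apply Lemma A.1(1). $\square$

**Lemma A.5.** *If $Y\sim\widehat P_t$, then $\mathbb E\sum_jw_j(Y)^2\asymp\mathfrak s_n(P_0;t)/n$.*

*Proof.* Generate $Y$ by noising $X^{(J)}$ for a uniform index $J$. Since $w$ is the posterior of $J$, the left side equals $\mathbb Ew_J$. Put $L_j=L(X^{(j)},Y)$. Given $(J,X^{(J)},Y)$, the $L_j$ with $j\ne J$ are i.i.d. with mean one. Jensen's inequality gives
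$$\mathbb Ew_J\ge\mathbb E\frac{L_J}{L_J+n-1}\ge\frac12\mathbb E\min\{1,L_J/n\}.$$

Conversely, condition on $J$ and $Y$, and let $\vartheta=\mathbb E[\min\{1,L_J/n\}\mid Y]$. The sum $\sum_{j\ne J}\min\{L_j,n\}$ has mean at least $(n-1)(1-\vartheta)$ and variance at most $(n-1)n\vartheta$. If $\vartheta\le1/4$, Chebyshev's inequality shows that it is at least $(n-1)/2$ except with probability $32\vartheta$. On that event, $w_J\le4\min\{1,L_J/n\}$. Thus $\mathbb E[w_J\mid Y]\le36\vartheta$, which is trivial when $\vartheta>1/4$. $\square$

We next consider a learned score for uniform diffusion. Given $y$ and $i$, let $\sigma_a$ be the ratio $\widehat P_t(y')/\widehat P_t(y)$, where $y'$ is $y$ with its $i$th token set to $a$. Inverting the noise in coordinate $i$ gives
$$\widehat m^i(a\mid y)=\Bigl(\rho\mathbf 1\{a=y^i\}+\frac{1-\rho}K\Bigr)\,\frac{\sigma_a-(1-\rho)K^{-1}\sum_b\sigma_b}{\rho}.\tag{2}$$
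A positive learned score $\widetilde\sigma$, with $\widetilde\sigma_{y^i}=1$, defines a denoiser $\widetilde m$ by applying (2), taking positive parts and normalizing. Its score-entropy error is
$$\mathcal L=\mathbb E_{\widehat P_t}K^{-1}\sum_{i,a}D_{\rm Br}(\sigma_a,\widetilde\sigma_a),\qquad D_{\rm Br}(u,v)=u\log(u/v)-u+v.$$

**Lemma A.6.** *Suppose that $\mathcal L\le d$ and that the sampler's law at time $t$ is within $\varepsilon_0$ of $\widehat P_t$ in TV. Its output $\widetilde Q$ after a leap with $\widetilde m$ satisfies*
$$W_1(\widetilde Q,Q_t)\le\varepsilon_0+9\sqrt{\mathcal L/\lambda},\qquad d_{\rm TV}(\widetilde Q,Q_t)\le\varepsilon_0+9d\sqrt{\mathcal L/\lambda}.$$

*Proof.* Taking positive parts and normalizing at most doubles the $\ell_1$ error. Hence (2) gives $d_{\rm TV}(\widetilde m^i,\widehat m^i)\le\frac3{\rho K}\sum_a|\widetilde\sigma_a-\sigma_a|$. Since $D_{\rm Br}(u,v)\ge(\sqrt u-\sqrt v)^2$, we have $|u-v|\le2\sqrt{uD_{\rm Br}(u,v)}+D_{\rm Br}(u,v)$. Also $\mathbb E_{\widehat P_t}K^{-1}\sum_{i,a}\sigma_a=d$. By Cauchy–Schwarz,
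$$\mathbb E_{\widehat P_t}|\widetilde m-\widehat m|\le\frac3\rho\Bigl(2\sqrt{\mathcal L/d}+\mathcal L/d\Bigr)\le9\sqrt{\mathcal L/\lambda}.$$
Now apply Lemma A.1(1). $\square$

### A.4 Auxiliary Results for Mixtures

**Posterior confusion.** Suppose that a label $Z$ has prior $\alpha$ and that $Y$ has law $\mu_z$ given $Z=z$. Let $Z'$ be an independent draw from the posterior given $Y$. The inequality $ab/(a+b)\le\frac12\sqrt{ab}$ gives
$$\mathbb P(Z\ne Z')\le\frac12\sum_{z\ne z'}\sqrt{\alpha_z\alpha_{z'}}\,\mathrm{BC}(\mu_z,\mu_{z'}),\qquad\mathrm{BC}(\mu,\mu'):=\sum_y\sqrt{\mu(y)\mu'(y)}.\tag{3}$$

**Two test functions.** For the two-dialect distribution, let $\mathrm{sgn}(a)=\pm1$ indicate the half containing $a$. Define
$$g(x)=\frac1d\sum_i\mathrm{sgn}(x^i),\qquad f(x)=\max_j\{1-\bar d(x,X^{(j)})\}.$$
With respect to $\bar d$, the function $g$ is 2-Lipschitz and $f$ is 1-Lipschitz. Under $P_0$, $g$ is a fair sign. Given the dialect, each term in the maximum is an average of $d$ independent indicators of mean at most $2/K$. The sub-Gaussian maximal inequality therefore gives, for every training set,
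$$\mathbb E_{P_0}f\le\frac2K+\sqrt{\frac{\log n}{2d}}.\tag{4}$$

## B Proofs for Wasserstein Results

### B.1 Upper Bound: Proof of Theorem 1

By Lemmas A.3(3) and A.4, $\mathbb E\,W^2(Q_t,\overline Q_t)\le5\sqrt\theta\lesssim1/\lambda$. It remains to bound $W(P_0,\overline Q_t)$. Fix $P$ and put $r=\mathrm{DTC}(P)$.

**Step 1: an approximate latent variable.** Let $X'\sim P$. By Lemma A.2(3), some set $S$ of size $\lceil\lambda\rceil-1$ satisfies $\mathrm{TC}(X'^{S^c}\mid X'^S)\le dr/\lambda$. Put $Z=X'^S$, and let $V$ be $X'$ with the tokens in $S$ overwritten by the symbol 1. Then $\mathrm{TC}(V\mid Z)\le dr/\lambda$, and $I(V;Z)\le r$ by Lemma A.2(2).

Couple $X\sim P_0$ optimally with $V$, and noise $X$ to obtain $Y$, so that $Z-V-X-Y$ is a Markov chain. Then
$$\epsilon:=\|\bar d(X,V)\|\le W(P_0,P)+\lambda/d.$$
Data processing gives $I(Y;Z)\le r$ and $I(V;Y\mid Z)\le I(X;Y)\le\kappa\lambda$. Let $p_Z$ be the array of marginals of $V$ given $Z$. Then
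$$b^2:=\frac1{2d}\,\mathbb E\,D_{\rm KL}\bigl(\mathrm{Law}(V\mid Y,Z)\,\Vert\,{\otimes}p_Z\bigr)=\frac{\mathrm{TC}(V\mid Z)+I(V;Y\mid Z)}{2d}\le\frac r{2\lambda}+\frac{\kappa\lambda}{2d}.\tag{5}$$

**Step 2: the noisy sequence determines $p_Z$.** Define three random arrays by
$$u^i=\mathrm{Law}(X^i\mid Y^{<i}),\qquad v^i=\mathrm{Law}(X^i\mid Y^{<i},Z),\qquad q^i=\mathrm{Law}(V^i\mid Y^{<i},Z).$$
The noised versions of $u^i$ and $v^i$ are the corresponding conditional laws of $Y^i$. Lemma A.3(1) and the chain rule give
$$\mathbb E|u-v|^2\le\frac1d\sum_i\mathbb E\,d_{\rm TV}(u^i,v^i)^2\le\frac1{2\lambda}\sum_iI(Y^i;Z\mid Y^{<i})\le\frac r{2\lambda}.$$

Next let $\xi_i=d^{-1}\mathbf 1\{X^i\ne V^i\}$, $a_i=\mathbb E[\xi_i\mid Y^{<i},Z]$ and $A_i=a_1+\dots+a_i$. Then $|v-q|\le A_d$. Since $A_i$ is a function of $(Y^{<i},Z)$ and $A_i\le A_d$,
$$\mathbb EA_d^2\le2\sum_i\mathbb E\,a_iA_i=2\sum_i\mathbb E\,\xi_iA_i\le2\epsilon\|A_d\|.$$
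Hence $\mathbb E|v-q|^2\le4\epsilon^2$.

Finally, Pinsker's inequality and convexity of KL give
$$\mathbb E|q-p_Z|^2\le\frac1{2d}\sum_i\mathbb E\,D_{\rm KL}\bigl(\mathrm{Law}(V^i\mid Y,Z)\,\Vert\,p_Z^i\bigr)\le b^2.$$
The last step holds because KL divergence from a product dominates the sum of the marginal divergences. Combining the three bounds,
$$\bigl\|\,|u-p_Z|\,\bigr\|\le\sqrt{r/(2\lambda)}+2\epsilon+b.\tag{6}$$

**Step 3: the posterior is nearly a product.** The array $u$ depends on $Y$ alone. By convexity of $W^2$,
$$A:=\bigl\|W(\mathrm{Law}(X\mid Y),{\otimes}u)\bigr\|\le\bigl\|W(\mathrm{Law}(X\mid Y,Z),{\otimes}u)\bigr\|.$$
Apply the triangle inequality through $\mathrm{Law}(V\mid Y,Z)$ and ${\otimes}p_Z$. Lemma A.1, (5) and (6) give
$$A\le3\epsilon+2b+\sqrt{r/(2\lambda)}+2d^{-1/2}.$$

In any coupling, the $i$th tokens differ with probability at least the TV distance between their laws. Thus $|m(Y)-u|\le W(\mathrm{Law}(X\mid Y),{\otimes}u)$. Convexity and Lemma A.1(1) now give
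$$W(P_0,\overline Q_t)\le\bigl\|W(\mathrm{Law}(X\mid Y),{\otimes}m(Y))\bigr\|\le2A+d^{-1/2}.$$
Because $1\le\lambda\le d$ and $\kappa\ge1$, both $d^{-1/2}$ and $\lambda/d$ are at most $\sqrt{\kappa\lambda/d}$. The theorem follows. $\square$

### B.2 Minimax Rate: Proof of Theorem 2

The upper bound is trivial if $\log n<4\kappa$. Otherwise, apply Theorem 1 with $P=P_0$, noting that $\kappa\lambda/d\le1/\log n$.

The lower bound hides a small mass on many sequences, as in the bounded-entropy lower bound of Han et al. (2015). Fix $c_0\in[K]^d$, draw $c_1,\dots,c_N$ independently from $\pi$, and set
$$P_0=(1-p)\delta_{c_0}+\frac pN\sum_{l=1}^N\delta_{c_l}.\tag{7}$$
Take $N=2n$ and $p=\min\{1,r/(4\log(2n))\}$. Then $\mathrm{DTC}(P_0)\le H(P_0)\le\log2+p\log N\le r$.

Generate each observation by first drawing its index $l$. At least $n$ indices in $\{1,\dots,N\}$ are never drawn. Their sequences carry mass at least $p/2$ and, given the drawn indices, are uniform and independent of the estimator $\widetilde P$. Let $G$ be the set of points within distance $1/4$ of one of these sequences. Hoeffding's inequality gives
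$$\mathbb E\widetilde P(G)\le2ne^{-d/8}\le p/4,$$
because $d\ge56\log n$ and $p\ge1/(4n)$. Every coupling moves mass at least $p/2-\widetilde P(G)$ by at least $1/4$. Therefore $\mathbb E\,W^2(P_0,\widetilde P)\ge p/64$. $\square$

### B.3 Vocabulary Lower Bound: Proof of Theorem 3

Set $\lambda_0=10^{-4}$ and $c=\lambda_0/16$. If the claim fails, there are dimensions $d\to\infty$ and times $t_d$ with $\mathbb E\,W_1(P_0,Q_{t_d})\le1/5$. Pass to a subsequence along which $d\rho^2\to\lambda\in[0,\infty]$.

Let $\zeta_j=\pm1$ be the dialect of $X^{(j)}$, and generate $Y$ by noising $X^{(J)}$ for a uniform $J$. Under ${\otimes}\widehat m(Y)$, the function $g$ has mean $\sum_jw_j\zeta_j$ and variance at most $1/d$. The function $f$ has mean at least $\max_jw_j$. The Lipschitz bounds and (4) imply
$$\mathbb E\Bigl|\sum_jw_j\zeta_j\Bigr|\ge0.6-o(1),\qquad\mathbb E\max_jw_j\le0.22+o(1).\tag{8}$$

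*Case 1: $\lambda>\lambda_0$.* With $\tau=(1-\rho)/K$, the noised laws of two distinct symbols satisfy
$$1-\mathrm{BC}=(\sqrt{\rho+\tau}-\sqrt\tau)^2\ge\tfrac18\min\{\rho,K\rho^2\}.$$
Given their dialects, two training sequences differ at each position independently with probability at least $1/2$. Since $d\rho\to\infty$, (3) gives
$$\mathbb E(1-w_J)\le\tfrac n2e^{-K\lambda_0/16}\le\tfrac12$$
for large $d$. This contradicts (8).

*Case 2: $\lambda\le\lambda_0$.* Up to a term independent of $j$,
$$\log w_j=\log\Bigl(1+\frac{K\rho}{1-\rho}\Bigr)\sum_i\Bigl(\mathbf 1\{X^{(j),i}=Y^i\}-\frac1K\Bigr).$$
Condition on $\zeta$ and $J$, and put $\Gamma=(K-2)I_n+\zeta\zeta^\top$. The summands, viewed as vectors indexed by $j$, are bounded and i.i.d. over $i$. Their mean is $\rho\Gamma_{\cdot J}/K$, and their covariance tends to $\Gamma/K^2$. By the central limit theorem, the displayed vector converges to $\mathcal N(\lambda\Gamma_{\cdot J},\lambda\Gamma)$.

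The limiting weights therefore have the form $w_j\propto v_je^{h\zeta_j}$. Here, for independent standard Gaussians $G_0,\dots,G_n$, the probability vector $v$ and the scalar $h$ are
$$v_j\propto\exp\Bigl(\lambda(K-2)\mathbf 1\{j=J\}+\sqrt{\lambda(K-2)}\,G_j\Bigr),\qquad h=\lambda\zeta_J+\sqrt\lambda\,G_0.$$
The inequalities (8) pass to the limit. The vector $v$ is independent of $\zeta$, and $\mathbb E|h|\le0.02$. Differentiating in $h$ shows that $\sum_j|w_j-v_j|\le|h|$. Consequently,
$$0.6\le\mathbb E|h|+\Bigl(\mathbb E\sum_jv_j^2\Bigr)^{1/2}\le0.02+\bigl(\mathbb E\max_jw_j+0.02\bigr)^{1/2}\le0.02+\sqrt{0.24}<0.52,$$
a contradiction. $\square$

## C Proofs for TV Results

**Proof of Theorem 4.** Convexity and Pinsker's inequality give $d_{\rm TV}(P_0,\overline Q_t)\le\sqrt{\mathrm{TC}(X\mid Y)/2}$. Adding Lemma A.4 proves the first claim.

For the second, take $\lambda=(\log n)/(4\kappa)$. The bound is trivial if $\lambda<1$. For either forward process, the inequality $\mathrm{BC}\le1-d_{\rm TV}^2/2$ shows that the noised versions of $p_z^i$ and $p_{z'}^i$ have
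$$\mathrm{BC}\le1-\frac\lambda{2d}\,d_{\rm TV}(p_z^i,p_{z'}^i)^2.$$
Multiplying over $i$ and applying (3) to the class label gives $\mathbb P(Z\ne Z')\le\frac M2e^{-\lambda\Delta^2/2}$.

Given $(Y,Z)$, the tokens of $X$ are independent. The population leap can be realized by drawing a separate posterior label $Z_i'$ for each position, and then drawing token $i$ from its conditional law given $Y$ and that label. Its output can thus be coupled to equal $X$ whenever every $Z_i'$ equals $Z$. A union bound and Lemmas A.3(3) and A.4 give
$$\mathbb E\,d_{\rm TV}(P_0,Q_{t_n})\le\tfrac12dMe^{-\lambda\Delta^2/2}+4\sqrt2\,d\,e^{-\lambda/6}\le7dMe^{-\lambda\Delta^2/6}.\qquad\square$$

**Proof of Proposition 5.** Let $\gamma=1-e^{-\delta}$ and $\omega=W_1(P_0,\widehat P_\delta)$. Under $\widehat P_\delta$, we have $\mathbb E|g|\le1-\gamma+d^{-1/2}$ and $\mathbb Ef\ge1-\gamma$. By (4), $\mathbb E_{P_0}f\le5/8$. Hence
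$$2\omega\ge\gamma-d^{-1/2},\qquad\omega\ge\tfrac38-\gamma.$$
Adding these and using $d\ge23$, which follows from $2\le n\le e^{d/32}$, gives $\omega\ge1/20$.

Under a product distribution, $g$ is within $d^{-1/2}$ of a constant in $L^1$. A fair sign is at $L^1$ distance at least one from every constant. The $W_1$ distance is therefore at least $(1-d^{-1/2})/2\ge1/20$. $\square$

## D Proofs for KL Results

**Proof of Theorem 6.** *Upper bound.* Let $P^+$ be the smoothed empirical distribution. Given the set $S$ of the first $k$ unmasked positions, the output law is
$$Q_S(x)=P^+(x^S)\prod_{i\notin S}P^+(x^i\mid x^S).$$
Write $P_T$ for the marginal of $P$ on the positions $T$. The chain rule gives
$$D_{\rm KL}(P_0\Vert Q_S)\le\mathrm{TC}(X^{S^c}\mid X^S)+\sum_{i\notin S}D_{\rm KL}\bigl((P_0)_{S\cup\{i\}}\,\Vert\,P^+_{S\cup\{i\}}\bigr),$$
since the right side counts the divergence on $S$ at least once.

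Each $P^+_{S\cup\{i\}}$ is the add-one estimator on $K^{k+1}$ cells. If a cell has probability $p>0$ and count $N$, then $\mathbb E(N+1)^{-1}\le1/((n+1)p)$. By Jensen's inequality, each divergence in the sum has expectation at most
$$\log\frac{n+K^{k+1}}{n+1}\le\frac{K^{k+1}}n.$$
Average over $S$, using convexity of KL and Lemma A.2(3). This proves the first claim.

For the stated $k$, we have $k+1=(1-o(1))\log n/\log K$, which is eventually at most $d$. Moreover, $K^{k+1}/n\le\log^{-2}n$ is of lower order.

*Lower bound.* Use the prior (7) with $N=\lceil n\log n\rceil$ and $p=r/(\log n+4\log\log n)$. For large $n$,
$$\mathrm{DTC}(P_0)\le H(P_0)\le p\log(eN/p)\le p\log(n\log^4n)=r.$$
With probability at least $p(1-n/N)$, a fresh observation $X$ has an index in $\{1,\dots,N\}$ that is absent from the sample. Given this event, $X$ is uniform and independent of $\widetilde P$, so its expected log-loss is at least $d\log K$. Log-loss is always nonnegative. Therefore
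$$\mathbb E\,D_{\rm KL}(P_0\Vert\widetilde P)\ge p(1-n/N)\,d\log K-r=(1-o(1))\frac{dr\log K}{\log n},$$
where the last step uses $\log n=o(d\log K)$. $\square$

## E Proofs for the Characterizations

**Proof of Theorem 7.** For (1), we use Maurey's sampling argument. Let $p$ be the array defined by weights $w$, and put $k=\lceil K/\varepsilon^4\rceil$. Draw $k$ indices independently from $w$, and let $q$ be the array that gives them equal weight. Then
$$\mathbb E|p-q|\le\tfrac12\sqrt{K/k}\le\varepsilon^2.$$
So one of the at most $n^k$ possible arrays $q$ has $W({\otimes}p,{\otimes}q)\le\varepsilon$. By convexity, $Q$ is within $\varepsilon$ of a mixture of at most $n^k$ products. Lemma A.2(1) gives $\mathfrak r_{2\varepsilon}(P_0)\le k\log n\le2K\varepsilon^{-4}\log n$.

For (2), put $\lambda=(1+\mathfrak r_\varepsilon(P_0))/\varepsilon^2$. If $\kappa\lambda\le\varepsilon^2d$, then Theorem 1 applies and gives the claim. Otherwise $d<\kappa\lambda/\varepsilon^2$, and the hypothesis implies $n\ge K^d/\varepsilon^4$. In that case take $t=0$, for which
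$$\mathbb E\,W^2(P_0,\widehat P_0)\le\mathbb E\,d_{\rm TV}(P_0,\widehat P_0)\le\sqrt{K^d/n}\le\varepsilon^2.\qquad\square$$

**Proof of Theorem 8.** Clearly (3) implies (1).

*(2) implies (3).* If $K^d\le\sqrt n$, the risk of $\widehat P_0$ is at most $n^{-1/4}$. Otherwise $d>\log n/(2\log K)$, so $\lambda\to\infty$ and $\kappa\lambda/d\to0$, uniformly in such $d$. By Theorem 1, the limiting worst-case risk is $\mathcal O(\varepsilon^2)$ for every $\varepsilon>0$.

*(1) implies (2).* Fix $\varepsilon\in(0,1)$. Choose $n$ such that $\widetilde P$ has risk at most $\varepsilon^2$ on every $\mathcal C_d$, and let $P_0\in\mathcal C_d$.

Symmetrize the estimator: permute the positions of the sample uniformly at random, apply $\widetilde P$, undo the permutation, and average over all auxiliary randomness. Since $\mathcal C_d$ is invariant and $W^2$ is convex, the risk remains at most $\varepsilon^2$. Hence some training set yields an output $P^\star$ with $W(P_0,P^\star)\le\varepsilon$.

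Group the positions $i$ by their column $(X^{(1),i},\dots,X^{(n),i})$ in this training set. There are at most $B=K^n$ groups. Permutations within groups fix the training set, so they fix $P^\star$. Thus $P^\star$ is a mixture of uniform distributions on the orbits of these permutations.

We replace each orbit by a product distribution, in the spirit of finite de Finetti theorems (Diaconis and Freedman, 1980). Given an orbit, let $p^i$ be its vector of symbol frequencies in the group containing $i$. Draw from ${\otimes}p$ and move to a uniformly chosen nearest point of the orbit. By symmetry, the result is uniform on the orbit. The number of changed tokens is half the total discrepancy of the symbol counts. If the groups have sizes $d_b$, the expected distance moved is at most
$$\frac1{2d}\sum_b\sqrt{Kd_b}\le\sqrt{KB/d}.$$

If $d\ge KB/\varepsilon^4$, then $P^\star$ is therefore within $\varepsilon$ in $W$ of a mixture of products whose arrays are constant on groups. Round their entries to multiples of $1/\lceil K/\varepsilon^2\rceil$. This costs at most another $\varepsilon$ and leaves at most $(2+K/\varepsilon^2)^{KB}$ components. By Lemma A.2(1),
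$$\mathfrak r_{3\varepsilon}(P_0)\le KB\log(2+K/\varepsilon^2).$$
If instead $d<KB/\varepsilon^4$, then $\mathrm{DTC}(P_0)\le d\log K\le KB\varepsilon^{-4}\log K$. Neither bound depends on $d$ or $P_0$. $\square$

## References

- Austin, J., Johnson, D., Ho, J., Tarlow, D. and van den Berg, R. (2021). Structured denoising diffusion models in discrete state-spaces. *NeurIPS*.
- Austin, T. (2020). Multi-variate correlation and mixtures of product measures. *Kybernetika*. arXiv:1809.10272.
- Bechara, A., Neogi, N., Iqbal, N., Bekkers, E. J. and Esteban-Casadevall, M. (2026). A Boltzmann kernel for discrete diffusion: how locality and equivariance explain creativity. arXiv:2611.37573.
- Biroli, G., Bonnaire, T., de Bortoli, V. and Mézard, M. (2024). Dynamical regimes of diffusion models. *Nature Communications*.
- Blunda, L., Farghly, T., Simsekli, U. and Durmus, A. (2026). Discrete diffusion models are minimax optimal under sparsity. arXiv:2610.19020.
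- Campbell, A., Benton, J., De Bortoli, V., Rainforth, T., Deligiannidis, G. and Doucet, A. (2022). A continuous time framework for discrete denoising models. *NeurIPS*.
- Chatterjee, S. and Diaconis, P. (2018). The sample size required in importance sampling. *Annals of Applied Probability*.
- Chen, S., Cong, K. and Li, J. (2025). Optimal inference schedules for masked diffusion models. Preprint.
- Chen, S. and Wang, L. (2026). Parallelism, critical windows, and separations among diffusion language models. arXiv:2609.20539.
- Cho, C. and Wu, Y. (2026). Minimax optimality of score-entropy discrete diffusion. arXiv:2608.20635.
- Diaconis, P. and Freedman, D. (1980). Finite exchangeable sequences. *Annals of Probability*.
- Dmitriev, D., Huang, Z. and Wei, Y. (2026a). Efficient sampling with discrete diffusion models: sharp and adaptive guarantees. arXiv:2602.15008.
- Dmitriev, D., Huang, Z. and Wei, Y. (2026b). Provably adaptive sampling with uniform and remasking discrete diffusion models. arXiv:2608.23554.
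- Farghly, T., Rebeschini, P., Deligiannidis, G. and Doucet, A. (2025). Implicit regularisation in diffusion models: an algorithm-dependent generalisation analysis. Preprint.
- Han, T. S. (1978). Nonnegative entropy measures of multivariate symmetric correlations. *Information and Control*.
- Han, T. S. and Verdú, S. (1993). Approximation theory of output statistics. *IEEE Transactions on Information Theory*.
- Han, Y., Jiao, J. and Weissman, T. (2015). Minimax estimation of discrete distributions under $\ell_1$ loss. *IEEE Transactions on Information Theory*.
- Kumar, S. and Deb, N. (2026). Sample complexity bounds for categorical Markov random fields via discrete diffusions. arXiv:2610.02128.
- Lavenant, H. and Zanella, G. (2025). Error bounds and optimal schedules for masked diffusions with factorized approximations. Preprint.
- Lou, A., Meng, C. and Ermon, S. (2024). Discrete diffusion modeling by estimating the ratios of the data distribution. *ICML*.
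- Lyu, Y., Nguyen, T. M., Qian, Y. and Tong, X. T. (2025). Resolving memorization in empirical diffusion model for manifold data in high-dimensional spaces. Preprint.
- Marton, K. (1986). A simple proof of the blowing-up lemma. *IEEE Transactions on Information Theory*.
- *One-step generalization in continuous flows for categorical data* (2026). arXiv:2612.31842.
- Yoon, D. and Chakraborty, S. (2026). Uniform discrete diffusion models are minimax optimal for estimating distributions with small effective support size. arXiv:2610.07655.
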